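\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\epsilon}

\title{Sparse Rulers for Gaussian Markov Random Fields}
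\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many nodes of a Gaussian Markov random field must be observed in order to estimate the covariance $\bS\in\R^{d\times d}$ of all $d$ nodes to spectral norm error $\eps\norm{\bS}_2$. The graph is known, each edge has its own unknown partial correlation in a fixed range $[\alpha,\beta]$, and the same $s$ entries are read from every sample. Sparse rulers make $s=o(d)$ possible for Toeplitz and shortest path covariances, and Maity and Musco asked if such savings extend to Markov random fields.

We show that they do, and we determine their cost. On almost every $\Delta$-regular graph, for any $0<\alpha<\beta<1/\Delta$, the optimal number of samples is $\tilde\Theta\big((d/s)^{\kappa}/\eps^2\big)$ for all $s$ down to $\tO(d^{1-\gamma/2})$, and a polynomial time algorithm attains it. The exponents $\kappa>4$ and $\gamma\in(0,1)$ are explicit. As the degree grows with $\beta/\alpha$ fixed, $1-\gamma/2$ approaches the counting bound $1/2$.

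We also show that the dependence on $\gamma$ is real. Although $\tO(\sqrt d)$ nodes determine almost every field up to finitely many choices, the number of nodes needed to determine \emph{every} field is $d^{1-\Theta(\gamma)}$. On lattices, in contrast, polynomially many samples allow at most a polylogarithmic saving in the number of nodes.
\end{abstract}

\section{Introduction}

A covariance matrix $\bS\in\R^{d\times d}$ is usually estimated from independent samples $\x^{(1)},\ldots,\x^{(n)}$ whose coordinates are all observed. When each coordinate needs its own sensor, one would like to observe only a few of them and let the structure of $\bS$ supply the rest.

The classical example is a Toeplitz matrix. Here $O(\sqrt d)$ sensors placed on a \emph{sparse ruler} see every lag \cite{moffet}, and the price in additional samples is polynomial \cite{elmm}.

\subsection{Graph-Structured Covariance Estimation}

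Maity and Musco \cite{mm} carried sparse rulers over to covariances that depend only on shortest path distance in a known graph. In their third open question, they asked whether few entries can also suffice for other graph-structured models, naming Gaussian Markov random fields (GMRFs) \cite{besag,rueheld}. A ruler works because every unread entry of $\bS$ equals an entry that is read. A GMRF has no such repetition. It has a separate parameter on each edge, and if $o(d)$ nodes are read, almost all edges have two hidden endpoints.

The closest earlier work concerns recovery of an unknown graph. Anandkumar and Valluvan \cite{av} learn the structure of latent graphical models of large girth under correlation decay. Anandkumar, Hassidim and Kelner \cite{ahk} recover a sparse random graph from additive path measurements, approximately with about $d^{5/6}$ participating nodes and, given extra measurements, exactly with about $d^{11/12}$. They show that about $\sqrt d$ participants are necessary. Both papers use quartet tests from phylogenetics \cite{buneman,essw}, as we do. Our graph is known, but we need every parameter to arbitrary accuracy, so the effect of cycles has to be removed and cannot just be bounded.

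Sparse plus low-rank methods \cite{cpw} treat the opposite regime, with few hidden variables. On lattices, boundary measurements determine all edge weights of a resistor network \cite{cm,dengjin}. We will see that such uniqueness theorems cannot come with polynomial sample complexity in our model.

\subsection{Gaussian Markov Random Fields}

Fix an integer $\Delta\ge3$ and constants $0<\alpha<\beta<1/\Delta$.

\begin{definition}[Markov Covariance Matrix]\label{def:model}
Let $G=(V,E)$ have $d$ nodes and maximum degree $\Delta$. A symmetric matrix $\W$ is \emph{admissible} if $\W_{uv}\in[\alpha,\beta]$ for $uv\in E$ and all other entries are zero. Its covariance matrix is $\bS(\W)=(\I-\W)^{-1}$.
\end{definition}

This is the conditional autoregression $\mathbb E[\x_u\mid \x_{V\setminus u}]=\sum_v\W_{uv}\x_v$ with unit conditional variances, and $\W_{uv}$ is the partial correlation across $uv$. Some convention for scale and sign is unavoidable, since rescaling or negating an unread coordinate leaves the data unchanged. So is $\alpha>0$: otherwise a single nonzero edge could hide anywhere, and the nodes read would have to cover all edges. On a regular graph, $\beta<1/\Delta$ is exactly the condition for all the matrices $\I-\W$ to be positive definite.

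\subsection{Our Contributions}

Following \cite{elmm,mm}, we track two costs:
\begin{enumerate}
\item \textbf{Vector sample complexity (VSC):} the number $n$ of samples.
\item \textbf{Entry sample complexity (ESC):} the size $s$ of the fixed set $S\subseteq V$ that is read.
\end{enumerate}
Put $q=\Delta-1$. For $0<w<1/\Delta$, let $\rho(w)$ be the smaller root of $\rho=w(1+q\rho^2)$. It increases with $w$ and satisfies $\rho(w)<1/q$ and $w\le\rho(w)\le 3w/2$. Define
\begin{equation}\label{eq:exponents}
\rho_-=\rho(\alpha),\qquad \rho_+=\rho(\beta),\qquad
\gamma=\frac{\log\rho_+}{\log\rho_-},\qquad
\kappa=\frac{4\log(1/\rho_-)}{\log q}.
\end{equation}

\begin{theorem}[Main Theorem -- Informal]\label{thm:intro1}
For almost every $\Delta$-regular graph and every $s$ between $\tO(d^{1-\gamma/2})$ and $d$, the optimal VSC for achieving $\norm{\tilde\bS-\bS}_2\le\eps\norm{\bS}_2$ with ESC $s$ is
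\[
n=\tilde\Theta\left(\frac{(d/s)^{\kappa}}{\eps^2}\right).
\]
The upper bound is achieved in polynomial time. The lower bound holds on every $\Delta$-regular graph.
\end{theorem}

The formal statements are Theorems \ref{thm:upper} and \ref{thm:lower}. Thus a polynomially small fraction of the nodes suffices, with polynomially many samples, for every admissible range $[\alpha,\beta]$. Since $1-\gamma\le\log(3\beta/2\alpha)/\log q$, the exponent $1-\gamma/2$ tends to $1/2$ as $\Delta$ grows with $\beta/\alpha$ fixed. It also tends to $1/2$ as $\alpha\to\beta$. Explicit Ramanujan graphs achieve the same tradeoff down to $s=\tO(d^{1-\gamma/3})$.

One might expect $\gamma$ to be an artifact of the analysis, because $\tO(\sqrt d)$ nodes determine almost every $\W$ up to finitely many choices (Corollary \ref{cor:generic}). Our second result shows that it is not.

\begin{theorem}[Minimum Number of Entries]\label{thm:intro2}
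Let $s^*(G)$ be the smallest size of a set $S$ such that the distribution of $\x_S$ determines every admissible $\W$. There is a constant $C$, depending only on $\Delta$, such that for almost every $\Delta$-regular graph,
\[
\max\{\sqrt d,\ d^{1-C\gamma}\}\ \le\ s^*(G)\ \le\ \tO(d^{1-\gamma/2}).
\]
\end{theorem}

For example, let $\alpha$ be a small enough constant. Then for \emph{every} set of $d^{0.99}$ nodes, two well separated fields have exactly the same distribution on that set. This happens even though about $d^{1.98}$ covariances are observed and there are only $O(d)$ unknowns.

Finally, the geometry of the graph matters. On the $k$-dimensional grid, polynomial VSC forces $s=\Omega(d/\log^{k/2}d)$ (Corollary \ref{cor:grid}).

\subsection{Our Techniques}

After a change of variables, $\bS_{ab}$ is a sum over non-backtracking walks from $a$ to $b$. If one path dominates the sum, $\log\bS_{ab}$ is nearly a weighted path length. Four such lengths isolate one edge. We call $S$ a ruler if every edge either can be measured in this way or has its whole neighborhood read. The remaining walks then perturb the measurements by a map with small Lipschitz constant, and a fixed point iteration removes them.

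The difficulty is to find such rulers near the birthday bound, where the neighborhoods involved are on the verge of containing cycles. A first moment bound leaves too many edges unmeasured. We give each edge logarithmically many attempts and show that, apart from rare exceptions, their joint failure creates equally many independent cycles.

For Theorem \ref{thm:intro2}, we observe that identifiability fails as soon as two neighbors of a hidden node have the same influence on $S$. This imposes about $s$ equations rather than $s^2$. We embed two far apart networks of strong edges, one from each neighbor, that both reach all of $S$. The Poincar\'e--Miranda theorem then balances them exactly.

\section{Background and Problem Formulation}

\subsection{Notation and Technical Tools}

We write $\bS_S$ for a principal submatrix, $\bS_{S,T}$ for a rectangular one, and $\norm{\cdot}_{\max}$ for the largest absolute entry. Constants may depend on $\Delta,\alpha,\beta$ unless stated otherwise, $\tO$ hides powers of $\log d$, and $d$ is sufficiently large. \emph{Almost every} graph means a $1-o(1)$ fraction of the $\Delta$-regular graphs on $d$ nodes. A walk is \emph{non-backtracking} if it never immediately reverses an edge. The \emph{cycle rank} of a connected multigraph is its number of edges minus its number of nodes plus one.

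\begin{fact}[Entrywise Concentration \cite{wainwright}]\label{fact:conc}
If $\norm{\bS}_2=O(1)$ and $\tau\le1$, then $O(\log(d/\delta)/\tau^2)$ samples from $\mathcal N(0,\bS)$ give an empirical covariance with $\norm{\hat\bS_S-\bS_S}_{\max}\le\tau$, with probability at least $1-\delta$.
\end{fact}

\begin{fact}[Local Lemma \cite{molloyreed}]\label{fact:lll}
Consider finitely many events, each determined by some of a family of independent variables. Suppose that for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/8$. Then with positive probability none of them occurs.
\end{fact}

\begin{fact}[Borsuk--Ulam \cite{matousek} and Poincar\'e--Miranda \cite{kulpa}]\label{fact:top}
\emph{(a)} A continuous map from the boundary of a centered cube in $\R^N$ to $\R^{N-1}$ takes the same value at some pair $\pm\h$.
\emph{(b)} If $F:[\alpha,\beta]^N\to\R^N$ is continuous, with $F_i(t)<0$ when $t_i=\alpha$ and $F_i(t)>0$ when $t_i=\beta$, then $F$ has a zero.
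\end{fact}

In the \emph{configuration model}, each node has $\Delta$ half-edges labeled by $\mathbb Z_\Delta$, and the half-edges are paired uniformly at random.

\begin{fact}[Random Regular Graphs \cite{bollobas,friedman}]\label{fact:rrg}
The configuration model is simple with probability $\Omega(1)$, and is then a uniformly random $\Delta$-regular graph. For almost every such graph, all nontrivial adjacency eigenvalues have magnitude at most $2\sqrt q+o(1)$. Consequently, for some $L=\Theta(\log d)$ with constants depending only on $\Delta$, all $L$-step transition probabilities of simple random walk lie in $[1/(2d),2/d]$.
\end{fact}

Let $\T$ be the infinite rooted $\Delta$-regular tree whose non-root nodes are the words $(i_0,c_1,\ldots,c_t)$, with $i_0\in\mathbb Z_\Delta$ and $c_j\in\{1,\ldots,q\}$. A choice of starting node in $G$ defines a covering map $\pi:\T\to G$. Leave the starting node by half-edge $i_0$, and after the $j$th arrival, through half-edge $i$ say, leave by $i+c_j$. Paths in $\T$ from $x$ correspond bijectively to non-backtracking walks in $G$ from $\pi(x)$. The following exposure argument goes back to Broder and Shamir \cite{bs}.

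\begin{lemma}[Collisions]\label{lem:collide}
Fix a subtree of $\T$ that contains the root and has $N$ edges. In the configuration model, its image has cycle rank at least $m$ with probability at most $(2N^2/d)^m$. In particular, $\pi$ fails to be injective on it with probability at most $2N^2/d$.
\end{lemma}
\begin{proof}
We may assume $N\le d/4$. Traverse the subtree outward from the root, revealing pairings as they are needed. The cycle rank counts the revealed pairings that land on a node already visited. There are at most $N$ reveals, and each does so with conditional probability at most $\Delta N/(\Delta d-2N)\le2N/d$. Take a union bound over sets of $m$ reveals. If the cycle rank is zero, $\pi$ is a locally injective map between trees, hence injective.
\end{proof}

\subsection{Markov Covariance Estimation}

An algorithm knows $G,\alpha,\beta$ and a fixed set $S$. It receives $\x_S^{(1)},\ldots,\x_S^{(n)}$, where the $\x^{(i)}$ are drawn independently from $\mathcal N(0,\bS)$ and $\bS=\bS(\W)$. For every admissible $\W$, it must return $\tilde\bS$ with
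\begin{equation}\label{eq:goal}
\norm{\tilde\bS-\bS}_2\le\eps\norm{\bS}_2
\end{equation}
with probability at least $1-\delta$. In lower bounds we take $\delta=1/3$.

Put $\lambda=\Delta\beta<1$. Then $\frac12\I\preceq\bS\preceq(1-\lambda)^{-1}\I$. Writing $\bS'=\bS(\W')$, the identity $\bS-\bS'=\bS(\W-\W')\bS'$ gives
\begin{equation}\label{eq:equiv}
\tfrac14\norm{\W-\W'}_{\max}\le\norm{\bS-\bS'}_2\le\Delta(1-\lambda)^{-2}\norm{\W-\W'}_{\max}.
\end{equation}
So the task amounts to estimating every edge weight. Let $C_0=9/(1-\lambda)$. We assume throughout that $\eps\le(\beta-\alpha)/C_0$.

\begin{lemma}[Two-Point Bound]\label{lem:two}
If $\W,\W'$ are admissible and $\norm{\W-\W'}_{\max}\ge C_0\eps$, then any algorithm reading $S$ needs $n=\Omega(\norm{\bS_S-\bS'_S}_F^{-2})$ samples.
\end{lemma}
\begin{proof}
By \eqref{eq:equiv}, no output satisfies \eqref{eq:goal} for both matrices. So the two laws of the data are at total variation distance at least $1/3$, and Pinsker's inequality gives $n\cdot KL\ge2/9$. Here $KL=\frac12\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i$ are the eigenvalues of $\bS_S^{-1/2}\bS'_S\bS_S^{-1/2}$. They lie in a fixed compact subset of $(0,\infty)$, so $KL=O(\sum_i(\nu_i-1)^2)=O(\norm{\bS_S-\bS'_S}_F^2)$.
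\end{proof}

\section{Main Results}\label{sec:main}

In this section $G$ is $\Delta$-regular. All arguments in it remain valid when $\alpha=\beta$, in which case $\gamma=1$.

\subsection{Sparse Rulers for Markov Random Fields}

We first express $\bS$ through non-backtracking walks. The expansion is a form of known walk-sum and Ihara-type identities \cite{mjw,wf}, and we include a proof for completeness.

Give each edge of $\T$ the weight of its image, and each walk the product of its edge weights. Let $g_u$ be the total weight of the closed walks in $\T$ at a lift of $u$. Let $g_{u\setminus v}$ be the same total after the incident lift of $uv$ is deleted. Define
\[
r_{uv}=\W_{uv}\sqrt{g_{u\setminus v}\,g_{v\setminus u}},
\]
and let $r(Q)$ be the product of $r$ along a walk $Q$.

\begin{lemma}[Non-Backtracking Expansion]\label{lem:nb}
We have $r_e\in[\rho_-,\rho_+]$ and $g_u\in[1,(1-\lambda)^{-1}]$. Moreover,
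\begin{gather}
\bS_{ab}=\sqrt{g_ag_b}\sum_{Q}r(Q),\label{eq:nb}\\
\W_{uv}=\frac{r_{uv}}{(1-r_{uv}^2)\sqrt{g_ug_v}},\qquad
g_u=1+\sum_{v\sim u}\frac{r_{uv}^2}{1-r_{uv}^2},\label{eq:inverse}
\end{gather}
where $Q$ ranges over the non-backtracking walks from $a$ to $b$.
\end{lemma}
\begin{proof}
The walks of length $t$ from a node have total weight at most $\lambda^t$, which bounds $g_u$. Splitting a closed walk into excursions gives
\begin{equation}\label{eq:rec}
\frac1{g_u}=1-\sum_{v\sim u}\W_{uv}^2g_{v\setminus u},\qquad
\frac1{g_{u\setminus v}}=\frac1{g_u}+\W_{uv}^2g_{v\setminus u}.
\end{equation}
The second equation says that $g_{u\setminus v}=g_u(1-r_{uv}^2)$. Substituting this into the definition of $r$ and into the first equation proves \eqref{eq:inverse}.

If all weights equal $w$, then \eqref{eq:rec} gives $r=w(1+qr^2)$, and $r=\rho(w)$ by continuity from $w=0$. Since $r_e$ increases with every weight, $r_e\in[\rho_-,\rho_+]$ in general.

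Finally, $\bS_{ab}=\sum_t(\W^t)_{ab}$ is the total weight of the walks in $\T$ from a fixed lift of $a$ to any lift of $b$. These lifts correspond to the non-backtracking walks $Q=(v_0,\ldots,v_t)$ from $a$ to $b$. Cutting at the last visit to each node of the lifted path shows that $Q$ contributes $g_a\prod_i\W_{v_{i-1}v_i}g_{v_i\setminus v_{i-1}}$. By reversal this also equals $g_b\prod_i\W_{v_{i-1}v_i}g_{v_{i-1}\setminus v_i}$. The geometric mean of the two is $\sqrt{g_ag_b}\,r(Q)$.
\end{proof}

We work in the coordinates $\y=(\log\W_e)_{e\in E}\in[\log\alpha,\log\beta]^E$. Let $\Gamma(\y)=(\log r_e)_{e\in E}$, and let $\Phi$ be the map given by \eqref{eq:inverse}, so that $\Phi(\Gamma(\y))=\y$. The coordinate $\Phi_f$ depends only on $f$ and the edges adjacent to it.

The gradient of $\log g_{u\setminus v}$ in $\y$ has $\ell_1$ norm at most $\sum_t t\lambda^t$. Also, $\Phi_f$ is a fixed smooth function of $2\Delta-1$ variables. Hence a constant $K\ge1$ bounds the $\ell_\infty\to\ell_\infty$ norms of the Jacobian of $\Gamma$ on $[\log\alpha,\log\beta]^E$ and of the Jacobian of $\Phi$ on $[\log\rho_-,\log\rho_+]^E$. Put $\zeta=1/(4K^2)$.

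\begin{definition}[Ruler]\label{def:ruler}
A path $P$ is \emph{clean} if
\begin{equation}\label{eq:clean}
\sum_{Q\ne P}(|Q|+|P|)\,\rho_+^{|Q|}\ \le\ \zeta\,\rho_-^{|P|},
\end{equation}
where $Q$ ranges over the non-backtracking walks with the same start and end as $P$.

An \emph{$\ell$-quartet} for an edge $uv$ is a subtree of $G$ formed by $uv$, two paths of length $\ell$ from $u$ to leaves $a,a'$, and two paths of length $\ell$ from $v$ to leaves $b,b'$. The four paths are disjoint except at their starting points. The quartet is clean if its paths from $a$ to $a'$, $b$ to $b'$, $a$ to $b$, and $a'$ to $b'$ are clean.

A set $S$ is an \emph{$\ell$-ruler} if for every edge, $S$ contains either (i) the leaves of a clean $\ell$-quartet for that edge, or (ii) both endpoints and all their neighbors.
\end{definition}

This definition does not involve the unknown $\W$.

\begin{theorem}[Existence of Sparse Rulers]\label{thm:ruler}
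There is a constant $C_1$ such that almost every $\Delta$-regular graph has the following property. For every $\ell\ge1$ with $q^{2\ell/\gamma}\le d/\log^{C_1}d$, it has an $\ell$-ruler of size at most $dq^{-\ell}\log^{C_1}d$.
\end{theorem}
\begin{proof}
We use the configuration model. The logarithmic factors hidden in this proof do not depend on $C_1$. Put $\theta=q^{2\ell/\gamma}/d$, and note that $q^{2\ell}\le d$. Let $m=\lceil\log_2d\rceil$, let $j$ be least with $q^{j-1}\ge m$, and let
\[
p=6q^{j-\ell}\log d=\tO(q^{-\ell}).
\]
If $p\ge1$, take $S=V$. Otherwise $\ell>j$. Let $S_0$ contain each node independently with probability $p$, independently of the graph. We will show that the edge at any fixed half-edge has a clean $\ell$-quartet with leaves in $S_0$, except with probability $\tO(q^{-\ell})$.

\medskip\noindent\emph{Setup.}
Root $\T$ at the node carrying this half-edge, and call the corresponding edge of $\T$ the central edge. The \emph{level} of a node of $\T$ is its distance from the nearer end of the central edge. Fix two level-one neighbors of each end. Their subtrees are the four \emph{branches}. Within the branches, the nodes of level $j$ are \emph{stems} and those of level $\ell$ are \emph{leaves}. Each branch has at least $m$ stems, and there are at most $2q^\ell$ leaves in total. A leaf $x$ is \emph{marked} if $\pi(x)\in S_0$. The \emph{span} of a set of leaves is the smallest subtree containing them and the central edge.

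Let $x,y$ be leaves in different branches, and let $P$ be the image of the path between them. The non-backtracking walks $Q\ne P$ from $\pi(x)$ to $\pi(y)$ correspond to the nodes $z\ne y$ of $\T$ with $\pi(z)=\pi(y)$. Such a walk is \emph{attached at $x$} if it begins with the first $\ell-j$ edges of $P$. It is \emph{attached at $y$} if it ends with the last $\ell-j$ edges of $P$. Otherwise it is \emph{free}. Give a walk of length $t$ the \emph{mass}
\[
\omega(t)=\min\Big\{1,\ \frac{3(t+2\ell+1)\rho_+^t}{\zeta\rho_-^{2\ell+1}}\Big\}.
\]
If $P$ is a path that is not clean, one of the three classes has total mass at least $1$.

Let $t_0=2\ell/\gamma\le\log_qd$. Then $\rho_+^{t_0}=\rho_-^{2\ell}$, so $q^t\omega(t)=O\big(q^{t_0}(t+\ell)(q\rho_+)^{t-t_0}\big)$. Use this for $t>t_0$, and $\omega\le1$ for $t\le t_0$. Since $q\rho_+<1$,
\begin{equation}\label{eq:keysum}
\frac1d\sum_{t\ge0}q^t\omega(t)\,(t+2\ell+1)^2\,e^{(t+2\ell+1)/\log d}=\tO(\theta).
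\end{equation}
We now bound the probabilities of four bad events.

\medskip\noindent\emph{Event 1: some stem has no marked leaf below it.}
A stem has $N=q^{\ell-j}$ leaves. By Lemma \ref{lem:collide}, the expected number of pairs among them with equal images is $\tO(N^2/d)$. So they have at least $N/2$ distinct images, except with probability $\tO(N/d)$. In that case none is marked with probability at most $e^{-pN/2}=d^{-3}$. There are $O(\log d)$ stems, so the event has probability $\tO(q^\ell/d)=\tO(q^{-\ell})$.

\medskip\noindent\emph{Event 2: $\pi$ is not injective on the span of a nonempty set of marked leaves.}
Then it is not injective on the span of some two marked leaves, possibly equal. Using only that the first is marked, the probability is at most $4q^{2\ell}p\cdot\tO(1/d)=\tO(q^{-\ell})$.

\medskip\noindent\emph{Event 3: for some marked leaves $x,y$ in different branches, with $\pi(x)\ne\pi(y)$, the walks attached at $x$ have mass at least $1$.}
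For fixed $x,y$, there are at most $q^{t-\ell+j}$ candidates $z$ at distance $t$ from $x$. Each has $\pi(z)=\pi(y)$ with probability at most $2(t+2\ell+1)^2/d$. By Markov's inequality and \eqref{eq:keysum}, the event has probability at most $4q^{2\ell}p^2\,q^{j-\ell}\,\tO(\theta)=\tO(q^{-\ell})$. By reversal, this event also covers walks attached at $y$.

\medskip\noindent\emph{Event 4: there are $m$ pairs $(x_i,y_i)$ of marked leaves, each pair in different branches and all $2m$ leaves below different stems, such that $\pi$ is injective on their span $F$ and the free walks of every pair have mass at least $1$.}

Suppose $\pi$ is injective on $F$, and choose one free walk $Q_i$ for each pair. We claim that $\pi(F)\cup Q_1\cup\cdots\cup Q_m$ has cycle rank at least $m$.

By injectivity, $Q_i$ is not an initial segment of its path $P_i$. Since it is not attached at $x_i$, it first departs from $P_i$ at the image of a node of level greater than $j$ on the way up from $x_i$. The stems are different, so the only edges of $\pi(F)$ at that node belong to $P_i$. As $Q_i$ does not backtrack, it departs by a half-edge that is not in $\pi(F)$. The same holds for the reversed walk, starting from $y_i$. This gives $2m$ distinct half-edges that lie at nodes of $\pi(F)$ but are not in $\pi(F)$.

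Every node of the union outside $\pi(F)$ has degree at least two, again because the walks do not backtrack. If there are $v$ such nodes, there are therefore at least $(2m+2v)/2$ edges outside the tree $\pi(F)$. This proves the claim.

Now bound the indicator of the mass condition by the product of the $m$ masses, and expand the product over the endpoints $z_1,\ldots,z_m\in\T$ of the walks. Let $z_i$ be at distance $t_i$ from $x_i$. The subtree spanned by $F$ and the $z_i$ has at most $N=\sum_i(t_i+2\ell+1)$ edges. By the claim and Lemma \ref{lem:collide}, the probability that $\pi$ is injective on $F$ and all the $z_i$ give free walks is at most
\[
(2N^2/d)^m\le\big(8m^2\log^2d\,/\,d\big)^m e^{N/\log d},
\]
where we used $u\le e^u$ with $u=N/(2m\log d)$. Given injectivity, all $2m$ leaves are marked with probability $p^{2m}$. There are at most $(2q^\ell)^{2m}$ choices of leaves, and at most $2q^{t}$ nodes at distance $t$ from any node. The sum factors over $i$, and by \eqref{eq:keysum} the event has probability at most
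\[
\big(4q^{2\ell}p^2\cdot16m^2\log^2d\cdot\tO(\theta)\big)^m=\big(\tO(\theta)\big)^m\le2^{-m}\le1/d,
\]
provided $C_1$ is large enough.

\medskip\noindent\emph{Conclusion.}
Suppose none of the events occurs. Choose $m$ stems in each branch and a marked leaf below each, and group these leaves into $m$ quadruples with one leaf per branch. By the failure of Event 2, these give $m$ quartets in $G$. If none were clean, each would contain a pair of leaves whose path is not clean. By the failure of Event 3, the free walks of each such pair would have mass at least $1$, which is Event 4. So one of the quartets is clean.

Form $S$ by adding to $S_0$ the endpoints and their neighbors for each edge that has no clean quartet with leaves in $S_0$. Then $S$ is an $\ell$-ruler and $\mathbb E|S|=\tO(dq^{-\ell})$. Conditioning on simplicity costs a constant factor. Apply Markov's inequality to $\mathbb E[\,|S|\mid G\,]$ with a slack of $\log^2d$, and take a union bound over the $O(\log d)$ values of $\ell$. Enlarging $C_1$ completes the proof.
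\end{proof}

The construction runs in randomized polynomial time. Each edge has $O(q^{4\ell})=O(d^2)$ quartets, and the sum in \eqref{eq:clean} can be computed from the resolvent of the non-backtracking matrix. For graphs of large girth there is a much simpler argument.

\begin{proposition}\label{prop:girth}
There is a constant $C$ such that every $\Delta$-regular graph of girth $\mathsf g$ has an $\ell$-ruler of size $O(dq^{-\ell}\log d)$ for all $1\le\ell\le\gamma\mathsf g/4-C\log\mathsf g$.
\end{proposition}
\begin{proof}
Let $k$ be the largest integer below $\mathsf g/2$, and let $P$ be a path of length at most $2\ell+1\le k$. Two distinct non-backtracking walks with the same ends have total length at least $\mathsf g$. So each $Q$ in \eqref{eq:clean} has length $t>k$ and is determined by its first $t-k$ steps. The left side of \eqref{eq:clean} is thus at most $\sum_{t>k}4tq^{t-k}\rho_+^t=O(\mathsf g\rho_-^{\gamma\mathsf g/2})$, and $P$ is clean if $C$ is large.

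The non-backtracking walks of length $\ell$ that begin with a given directed edge have $q^{\ell-1}$ distinct endpoints. A random set of density $O(q^{-\ell}\log d)$ meets all $\Delta d$ of these endpoint sets with high probability. By the girth bound, four such walks leaving an edge in different directions, two from each end, form a quartet.
\end{proof}

The bipartite Ramanujan graphs of \cite{lps} have $\mathsf g\ge\frac43\log_qd-O(1)$, and hence rulers of size $\tO(d^{1-\gamma/3})$.

\subsection{Markov Covariance Estimation Algorithm}

Let $S$ be an $\ell$-ruler. For each edge $e$ satisfying (i), fix a clean quartet with leaves $a,a',b,b'\in S$, and define
\begin{equation}\label{eq:mu}
\mu_e(\y)=\frac12\log\frac{\bS_{ab}\bS_{a'b'}}{\bS_{aa'}\bS_{bb'}},\qquad
\Psi_e(\y)=\mu_e(\y)-\Gamma_e(\y).
\end{equation}
The statistic $\mu_e$ can be estimated from the data. It would equal $\log r_e$ in the absence of cycles, and $\Psi_e$ is the correction that cycles cause. For a given $\y$, we can evaluate $\Psi(\y)$ by inverting $\I-\W$ and iterating \eqref{eq:rec}, which converges geometrically.

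Call an edge \emph{direct} if $S$ contains one of its endpoints $u$ together with the neighborhood $N(u)$. Its weight is then an entry of the regression vector
\begin{equation}\label{eq:regress}
\W_{u,N(u)}=\bS_{u,N(u)}\bS_{N(u)}^{-1}.
\end{equation}
If $f$ is not direct, then $f$ and all edges adjacent to it satisfy (i). So every input needed by $\Phi_f$ in Algorithm \ref{alg} is available.

\begin{algorithm}[h]
\textbf{Input:} $G$, an $\ell$-ruler $S$, and samples $\x_S^{(1)},\ldots,\x_S^{(n)}$.\\
Form the empirical covariance $\hat\bS_S$, and compute $\hat\mu$ from it as in \eqref{eq:mu}.\\
For direct $f$, estimate $\W_f$ by \eqref{eq:regress}, clip it to $[\alpha,\beta]$, and let $\y_f$ be its logarithm.\\
For all other $f$, set $\y_f=\log\alpha$.\\
\For{$O(\log(1/\eps))$ rounds}{
Let $\boldsymbol\xi$ be $\hat\mu-\Psi(\y)$, clipped entrywise to $[\log\rho_-,\log\rho_+]$.\\
For all $f$ that are not direct, set $\y_f$ to $\Phi_f(\boldsymbol\xi)$, clipped to $[\log\alpha,\log\beta]$.
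}
\textbf{Output:} $\tilde\bS=\bS(\tilde\W)$, where $\tilde\W_f=e^{\y_f}$.
\caption{Markov Covariance Estimation with a Sparse Ruler}\label{alg}
\end{algorithm}

\subsection{Sample Complexity Bound}

\begin{theorem}[Algorithm \ref{alg} Sample Complexity Bound]\label{thm:upper}
Given an $\ell$-ruler, Algorithm \ref{alg} achieves \eqref{eq:goal} with probability at least $1-\delta$ using $n=O(\rho_-^{-4\ell}\log(d/\delta)/\eps^2)$ samples.

Consequently, there is a constant $C$ such that for almost every $\Delta$-regular graph and all $d^{1-\gamma/2}\log^Cd\le s\le d$, it achieves \eqref{eq:goal} with ESC at most $s$ and VSC $\tO\big((d/s)^\kappa\log(2/\delta)/\eps^2\big)$.
\end{theorem}
\begin{proof}
For a path $P$ from $a$ to $b$, Lemma \ref{lem:nb} gives
\[
\log\bS_{ab}=\tfrac12\log(g_ag_b)+\log r(P)+\psi_{ab},\qquad
\psi_{ab}=\log\Big(1+\sum_{Q\ne P}\frac{r(Q)}{r(P)}\Big).
\]
In \eqref{eq:mu}, the factors $g$ and the four arms of the quartet cancel. Therefore $\Psi_e=\frac12(\psi_{ab}+\psi_{a'b'}-\psi_{aa'}-\psi_{bb'})$. The gradient of $\psi_{ab}$ with respect to $\log r$ has $\ell_1$ norm at most $\sum_{Q\ne P}(|Q|+|P|)r(Q)/r(P)$, which is at most $\zeta$ when $P$ is clean. By the chain rule,
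\begin{equation}\label{eq:lip}
\norm{\nabla\Psi_e(\y)}_1\le2\zeta K=\frac1{2K}\qquad\text{for all }\y\in[\log\alpha,\log\beta]^E.
\end{equation}

Let $\y^*$ be the true parameter. Apply Fact \ref{fact:conc} with $\tau=c\eps\rho_-^{2\ell}$, for a small constant $c$. The four covariances in \eqref{eq:mu} are at least $\rho_-^{2\ell+1}$, so $\norm{\hat\mu-\mu(\y^*)}_\infty=O(c\eps)$. The direct coordinates also have error $O(c\eps)$, since \eqref{eq:regress} is a well conditioned system of size $\Delta$.

We have $\Gamma_e(\y^*)=\mu_e(\y^*)-\Psi_e(\y^*)$ and $\y^*=\Phi(\Gamma(\y^*))$, and clipping never increases an error. So one round maps $\y$ to a point $\y'$ with
\[
\norm{\y'-\y^*}_\infty\le K\Big(O(c\eps)+\frac1{2K}\norm{\y-\y^*}_\infty\Big)=\frac12\norm{\y-\y^*}_\infty+O(c\eps).
\]
After $O(\log(1/\eps))$ rounds the error is $O(c\eps)$. For small $c$, \eqref{eq:equiv} gives \eqref{eq:goal}.

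For the second statement, let $\ell\ge1$ be least with $dq^{-\ell}\log^{C_1}d\le s$. Then $q^\ell\le q(d/s)\log^{C_1}d$, so Theorem \ref{thm:ruler} applies if $C$ is large enough. Finally, $\rho_-^{-4\ell}=q^{\kappa\ell}=\tO((d/s)^\kappa)$.
\end{proof}

\begin{corollary}[Generic Fields]\label{cor:generic}
Almost every $\Delta$-regular graph has a set $S$ of size $\tO(\sqrt d)$ with the following property. For all admissible $\W$ outside a set of measure zero, only finitely many admissible $\W'$ satisfy $\bS(\W')_S=\bS(\W)_S$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:ruler} to the one-point range $[\beta,\beta]$, for which $\gamma=1$, to get a ruler of size $\tO(\sqrt d)$. Suppose the derivative of $\y\mapsto\bS_S$ at that point vanishes in direction $\h$. By \eqref{eq:regress}, $\h_f=0$ for direct $f$. The derivative of each $\mu_e$ vanishes, so by \eqref{eq:lip} that of $\Gamma_e$ is at most $\norm{\h}_\infty/(2K)$ in magnitude. Applying the Jacobian of $\Phi$ gives $|\h_f|\le\norm{\h}_\infty/2$ for the other edges, so $\h=0$. Thus the rational map $\W\mapsto\bS_S$ has an injective derivative at one point. Such a map has finite fibers through all points outside a proper algebraic subset.
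\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that no regular graph, and no placement of sensors, improves on the exponent $\kappa$.

\begin{theorem}[Sample Complexity Lower Bound]\label{thm:lower}
On every $\Delta$-regular graph, any algorithm that reads a fixed set of $s\ge1$ entries and achieves \eqref{eq:goal} with probability $2/3$ needs $n=\Omega((d/s)^\kappa/\eps^2)$ samples.
\end{theorem}
\begin{proof}
Let all weights of $\W$ equal $\alpha$, so that all $r_e$ equal $\rho_-$. Let $\ell$ be the largest nonnegative integer with $sq^\ell\le d/16$, or $\ell=0$ if there is none. At most $d/8$ nodes are at distance less than $\ell$ from $S$. Put $\sigma(u)=\sum_{a\in S}\bS_{ua}$. By \eqref{eq:nb}, the sum of $\sigma$ over the remaining nodes is
\[
O\Big(s\sum_{t\ge\ell}(q\rho_-)^t\Big)=O(d\rho_-^\ell).
\]
So more than $d/2$ nodes have $\sigma(u)=O(\rho_-^\ell)$. Since $G$ is regular, two of them, $u$ and $v$, are adjacent.

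Let $\W'=\W+\bH$, where $\bH$ raises the weight of $uv$ by $C_0\eps$. Then $\bS'-\bS=\bS(\bH+\bH\bS'\bH)\bS$. The middle factor is supported on $\{u,v\}^2$ and has norm $O(\eps)$. Hence
\[
\norm{\bS'_S-\bS_S}_F=O\big(\eps(\sigma(u)+\sigma(v))^2\big)=O(\eps\rho_-^{2\ell}).
\]
Lemma \ref{lem:two} gives $n=\Omega(q^{\kappa\ell}/\eps^2)$, and $q^\ell\ge d/(16qs)$.
\end{proof}

\subsection{Lattices}

The counting bound $s=\Omega(\sqrt{|E|})$ has a local version, valid on any graph of maximum degree $\Delta$.

\begin{proposition}[Local Counting Bound]\label{prop:count}
Let $E_0\subseteq E$, and let $T$ be the set of nodes of $S$ within distance $R$ of an endpoint of an edge in $E_0$. If $\binom{|T|+1}{2}<|E_0|$, then any algorithm reading $S$ needs $n=\Omega(\lambda^{-2R}/(|E_0|\eps^2))$ samples. If $\binom{|S|+1}{2}<|E|$, then $\bS_S$ does not determine $\W$, and no $n$ suffices.
\end{proposition}
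\begin{proof}
Start with all weights equal to $(\alpha+\beta)/2$, and perturb those in $E_0$ by a vector $\h$ with $\norm{\h}_\infty=C_0\eps/2$. By Fact \ref{fact:top}(a), some pair $\pm\h$ gives matrices $\W,\W'$ with $\bS_T=\bS'_T$. Taking $E_0=E$ and $T=S$ in this argument proves the second claim.

For the first, let $U$ be the set of endpoints of $E_0$. Walks from $S\setminus T$ to $U$ have length greater than $R$, so $\norm{\bS_{S\setminus T,U}}_2\le\sum_{t>R}\lambda^t$. The rows of $\bS-\bS'=\bS(\W-\W')\bS'$ indexed by $S\setminus T$ therefore have Frobenius norm $O(\lambda^R\eps\sqrt{|E_0|})$. By symmetry, so does $\bS_S-\bS'_S$. Now apply Lemma \ref{lem:two}.
\end{proof}

\begin{corollary}\label{cor:grid}
On the $k$-dimensional grid with equal sides, where $k\ge2$ and $\Delta=2k$, ESC $s$ requires VSC $\Omega\big(\exp(c(d/s)^{2/k})\big)$ for a constant $c>0$.
\end{corollary}
\begin{proof}
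By Proposition \ref{prop:count} we may assume $s\ge\sqrt d$. Let $R=\lfloor c'(d/s)^{2/k}\rfloor$ for a small constant $c'$. The claim is trivial if $R<2$. Otherwise, pack the grid with $\Omega(d/R^k)$ disjoint cubes of side $3R$. One contains $t=O(sR^k/d)$ nodes of $S$, and $t^2<R^k$ if $c'$ is small. Apply Proposition \ref{prop:count} to the at least $R^k$ edges of its central cube of side $R$.
\end{proof}

\subsection{Indistinguishable Fields on Random Regular Graphs}

\begin{theorem}[Entry Sample Complexity Lower Bound]\label{thm:invisible}
There is a constant $C_2$, depending only on $\Delta$, such that the following holds for fixed $\eta\in(0,1/2]$ and $\alpha\le\beta^{C_2/\eta}$. For almost every $\Delta$-regular graph and every $S$ with $|S|\le d^{1-\eta}$, there are admissible $\W,\W'$ with
\[
\bS(\W)_S=\bS(\W')_S\qquad\text{and}\qquad\norm{\W-\W'}_{\max}=\Omega(1).
\]
\end{theorem}

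We may assume $S\ne\emptyset$. Put $k=\lfloor c_2\eta\log d\rfloor$ and $R=6k$, where $c_2>0$ is small and depends only on $\Delta$. In particular we require $q^{2R}\le d^{\eta/4}$.

Given $U\subseteq V$, the \emph{depth} of a node is its distance from $U$. Call $U$ \emph{closed} if every node of depth $1,\ldots,R$ has exactly one neighbor whose depth is at most its own. The nodes of depth $1,\ldots,R$ then form disjoint complete $q$-ary trees hanging from $U$. A union of two closed sets at distance greater than $2R+2$ is closed.

\begin{lemma}[Enclosing the Sensors]\label{lem:closure}
In almost every graph, every $S$ with $|S|\le d^{1-\eta}$ lies in a closed set $S'$ of size $O(|S|\log d)$.
\end{lemma}
\begin{proof}
Let $\nu=6(\Delta+4)/(\eta\log d)$. We first check the standard fact that every set of $u\le d^{1-\eta/2}$ nodes spans at most $(1+\nu)u$ edges. Put $i=\lfloor\nu u\rfloor+1$. In the configuration model, the expected number of $u$-sets spanning at least $u+i$ edges is at most
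\[
(ed/u)^u\,2^{\Delta u}\,(2u/d)^{u+i}\le2^{(\Delta+3)u}d^{-\eta i/3}\le2^{-u}d^{-\eta/6}.
\]
The sum over $u$ is $o(1)$.

Now start from $S$. While the current set is not closed, take a breadth-first forest grown from it. Some edge outside the forest joins a node of depth between $1$ and $R$ to a node of no greater depth. Add both of its endpoints and their ancestors. This adds at most $2R$ nodes, and adds at least one more edge than it adds nodes.

After $i$ steps, the set has at most $|S|+2Ri$ nodes, and its edges outnumber its nodes by at least $i-|S|$. For $i\le3|S|+1$ it has at most $d^{1-\eta/2}$ nodes, so $i-|S|\le\nu(|S|+2Ri)$. Choose $c_2$ so that $2R\nu\le1/2$. Then $i\le3|S|$, so the process stops within $3|S|$ steps.
\end{proof}

\begin{lemma}[A Large Hidden Tree]\label{lem:tree}
In almost every graph, for every $S'$ as in Lemma \ref{lem:closure}, there is a closed induced tree $B$ at distance greater than $2R+2$ from $S'$ with the following shape. It consists of a root $z$ and two subtrees $B_+,B_-$ rooted at neighbors $z_+,z_-$ of $z$. Each subtree has height at most $\log_qd$ and at least $\frac12d^{1-3\eta/4}$ leaves.
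\end{lemma}
\begin{proof}
Let $h$ be least with $q^{h-1}\ge d^{1-3\eta/4}$. Fix two neighbors of the root of $\T$, and consider the $2q^{h-1}$ paths of length $h$ from the root through them. For a given starting node, call such a path \emph{tangled} if some node within distance $R+1$ of it has the same image as another node within distance $h+R+1$ of the root. By Lemma \ref{lem:collide}, this has probability $\tO(q^{h+2R}/d)=\tO(d^{-\eta/2})$. So in almost every graph, only an $o(1)$ fraction of the pairs (starting node, path) are tangled. This property does not involve $S'$.

Call a path \emph{blocked} if its image comes within distance $2R+2$ of $S'$. Each step in the definition of $\pi$ permutes the half-edges. So for a uniform starting node, the image of a fixed node of $\T$ takes any given value with probability at most $\Delta/d$. The fraction of blocked pairs is therefore $O(h|S'|q^{2R}/d)=o(1)$.

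Hence, for some starting node $z$, at least half of the paths through each of the two neighbors are neither tangled nor blocked. Let $B$ be the image of their union. The map $\pi$ is injective on the $(R+1)$-neighborhood of this union, so $B$ is an induced tree and is closed.
\end{proof}

From now on, depth is measured from the closed set $S'\cup B$. Let $A$ be the set of depth-one nodes adjacent to $S'$, and put
\[
Y=V\setminus(S'\cup A\cup\{z\}).
\]
For each $a\in A$, choose two distinct children $a_+,a_-$. For each $a\in A$ and sign $\sigma$, choose a leaf of $B_\sigma$, using no leaf twice, and a grandchild $a'_\sigma$ of that leaf. There are enough leaves, since $|A|=O(d^{1-\eta}\log d)$. We call the depth-two nodes $a_\sigma,a'_\sigma$ \emph{ports}.

A \emph{link} for $(a,\sigma)$ descends from $a_\sigma$ to depth $R$, follows a walk of length $2L$ to a depth-$R$ descendant of $a'_\sigma$, and ascends to $a'_\sigma$. Here $L$ is as in Fact \ref{fact:rrg}, and the middle walk may backtrack. Given a link for every pair, let $T_\sigma$ be the subgraph formed by $B_\sigma$, the two-edge paths from its leaves to the ports $a'_\sigma$, and the links of sign $\sigma$.

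\begin{lemma}[Two Separated Networks]\label{lem:links}
In almost every graph, the links can be chosen so that their middle walks stay at depth greater than $4k$, and every path within $Y$ from $T_+$ to $T_-$ has more than $k$ edges.
\end{lemma}
\begin{proof}
Choose the links independently and uniformly. The middle walk of a link is a simple random walk from a uniform depth-$R$ descendant of one port, conditioned to end at a depth-$R$ descendant of the other. By Fact \ref{fact:rrg}, the law of its first $L$ steps is at most $4$ times the unconditioned law. The same holds for its last $L$ steps, reversed. Consider two kinds of bad event:
\begin{enumerate}
\item the middle walk of a given link reaches depth $4k$;
\item two given links of opposite signs contain nodes of depth greater than $3k$ at distance at most $k$ from each other.
\end{enumerate}

For the first kind, follow $q^{-\min\{\mathrm{depth},R\}}$ along an unconditioned walk. At depths $1,\ldots,R-1$ its expected change is zero, because there is one parent and there are $q$ children. At larger depths it increases by at most $q^{1-R}$ per step. By optional stopping, the event has probability $O(Lq^{4k-R})=O(Lq^{-2k})$.

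For the second kind, fix a node $u$ of depth greater than $3k$. It lies below at most one port, and is on the descent or ascent of the corresponding link with probability $O(q^{-3k})$. The ports have disjoint sets of $q^{R-2}$ descendants at depth $R$. So the sum of the starting distributions of all the unconditioned walks is at most $q^{2-R}$ at every node. Simple random walk is doubly stochastic, so this remains true at all times. The expected number of links containing $u$ is therefore $O(q^{-3k}+Lq^{-R})=O(Lq^{-3k})$.

A fixed link has $O(Lq^k)$ nodes within distance $k$. So the events of the second kind that involve it have total probability $O(L^2q^{-2k})=o(1)$. Every bad event involves at most two links, and Fact \ref{fact:lll} gives a choice that avoids them all.

Suppose a path in $Y$ with at most $k$ edges joins $T_+$ to $T_-$. One of its ends has depth at most $3k$, so the whole path has depth at most $4k$. The components of the part of $Y$ of depth at most $4k$ are the trees rooted at children of nodes of $A$, the trees hanging from $z$, and the two sets $B_\pm$ with their hanging trees. No middle walk enters this part, so no component meets both $T_+$ and $T_-$. This is a contradiction.
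\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invisible}]
\emph{Balancing the networks.} For $t\in[\alpha,\beta]^A$, define admissible weights as follows.
\begin{itemize}
\item The first $k$ edges of the link from $a_+$ have weight $t_a$, and the first $k$ edges of the link from $a_-$ have weight $\alpha+\beta-t_a$.
\item All other edges of $T_+\cup T_-$ have weight $\beta$.
\item The edges at $z$ have weight $(\alpha+\beta)/2$, and all remaining edges have weight $\alpha$.
\end{itemize}
Let $\phi^\sigma=(\I-\W_Y)^{-1}\be_{z_\sigma}$ and $f_a^\sigma=\sum_{u\in Y}\W_{au}\phi^\sigma(u)$. Thus $f_a^\sigma$ is the total weight of the walks from $z_\sigma$ to $a$ that stay in $Y$ until their last step.

Suppose $t_a=\beta$, with the other coordinates of $t$ arbitrary. Following $B_+$ and then the link for $(a,+)$ shows that $f_a^+\ge\alpha\beta^{D}$, where $D=C_3\log d$ and $C_3$ depends only on $\Delta$.

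In contrast, every walk counted by $f_a^-$ uses at least $k$ edges of weight $\alpha$. If it visits $T_+$, this follows from Lemma \ref{lem:links}. If it does not, it must still climb from depth $k+2$ to depth $2$ in a tree below $a$. The only edges of $T_-$ there are the first $k$ edges of the link from $a_-$, and these have weight $\alpha$. Therefore
\[
f_a^-\le(\alpha/\beta)^k\sum_{i\ge0}\lambda^i .
\]
If $C_2$ is large enough, $\alpha\le\beta^{C_2/\eta}$ implies $(\alpha/\beta)^k\le\beta^{2D}$. So $f_a^+>f_a^-$ for large $d$. By symmetry, $f_a^+<f_a^-$ when $t_a=\alpha$. Fact \ref{fact:top}(b) now gives $t$ with $f_a^+=f_a^-$ for all $a\in A$. Let $\W$ be the resulting matrix.

\medskip\noindent\emph{An invisible perturbation.}
Extend $\phi=\phi^+-\phi^-$ by zero to $S'\cup A$. Then
\[
(\I-\W_{V\setminus z})\phi=\be_{z_+}-\be_{z_-}.
\]
This holds on $Y$ by definition, on $A$ by the choice of $t$, and on $S'$ because $S'$ has no neighbors in $Y$. So, with $\M=(\I-\W_{V\setminus z})^{-1}$, the vector $\M(\be_{z_+}-\be_{z_-})$ vanishes on $S$.

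Let $\w=\W_{V\setminus z,z}$. Block inversion gives
\begin{equation}\label{eq:block}
\bS_S=\M_S+\frac{(\M\w)_S(\M\w)_S^T}{1-\w^T\M\w}.
\end{equation}
For a small constant $\tau>0$, put
\[
\bar\w=\w+\tau(\be_{z_+}-\be_{z_-}),\qquad
c^{-2}=1-\w^T\M\w+\bar\w^T\M\bar\w,\qquad
\w'=c\,\bar\w,
\]
with $c>0$. Then $(\M\w')_S=c(\M\w)_S$ and $1-\w'^T\M\w'=c^2(1-\w^T\M\w)$. So replacing $\w$ by $\w'$ leaves \eqref{eq:block} unchanged. Since $\norm{\M}_2=O(1)$, we have $c=1+O(\tau)$, and the new matrix $\W'$ is admissible if $\tau$ is small enough. The weights of $zz_+$ and $zz_-$ are equal in $\W$ and differ by $2c\tau$ in $\W'$. Hence $\norm{\W-\W'}_{\max}\ge c\tau=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro2}]
The upper bound follows from Theorem \ref{thm:upper}, whose ruler does not depend on $\eps$. Proposition \ref{prop:count} gives $s^*\ge\sqrt d$. Since $\rho_-\ge\alpha$ and $\rho_+\le3\beta/2\le\sqrt\beta$, we have $\log\beta/\log\alpha\le2\gamma$. So $\eta=2C_2\gamma$ satisfies $\alpha\le\beta^{C_2/\eta}$. If $\eta\le1/2$, Theorem \ref{thm:invisible} gives $s^*\ge d^{1-\eta}$. Otherwise this already follows from $s^*\ge\sqrt d$.
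\end{proof}

\section{Conclusion and Future Work}

Sparse rulers do not require repeated entries in the covariance matrix. On almost every regular graph, a Markov random field with a separate parameter on each edge can be estimated from a polynomially small fraction of its nodes, and we have determined the resulting sample cost up to logarithmic factors. Several questions remain.

\begin{enumerate}
\item Theorem \ref{thm:intro2} determines $\log(d/s^*)$ only up to a factor depending on $\Delta$. What is the exact exponent? In particular, is $s^*=\tO(\sqrt d)$ whenever $\gamma$ is close enough to $1$? We also do not know the optimal VSC for $s$ between $s^*$ and $d^{1-\gamma/2}$.
\item The fields in Theorem \ref{thm:invisible} are built around the set $S$. If $S$ is drawn at random after $\W$ is fixed, or if the weights are random, do $\tO(\sqrt d)$ entries suffice with polynomial VSC for every range $[\alpha,\beta]$? Corollary \ref{cor:generic} gives only identifiability up to finitely many choices.
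\item Proposition \ref{prop:count} gives a necessary condition on any bounded degree graph, and Definition \ref{def:ruler} gives a sufficient one on regular graphs. Which graphs allow both $d^{1-\Omega(1)}$ entries and polynomially many samples?
\end{enumerate}

\end{document}
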